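\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Pb}{\mathbf P}
\newcommand{\Ex}{\mathbf E}
\newcommand{\II}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{On a Direct Proof of the APF Property for Poisson Process with Shift
and Scale Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof of the theorem of Dabye, Kutoyants and Tanguep that
their Cram\'er-von Mises type test for Poisson processes with unknown shift
and scale is asymptotically parameter free. The statistic is reduced to the
squared norm of a normalized sum of i.i.d.\ random functions. The required
expansion of the maximum likelihood estimator is proved in full. It is enough
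that the intensity be positive, integrable and continuously differentiable,
with finite Fisher information.
\end{abstract}

\section{Introduction}

For i.i.d.\ observations, estimation of parameters changes the limit law of a
goodness of fit statistic, and the new law generally depends on the true
parameter \cite{Da55}, \cite{Du73}. Shift and scale families are the classical
exception, by an invariance argument which goes back to \cite{DJ48}. Tests
with a limit law free of the true parameter are called {\it asymptotically
parameter free} (APF).

For Poisson processes, Cram\'er-von Mises type tests were studied in
\cite{DK07}, \cite{D13}, \cite{DTT16}. The APF property with both shift and
scale unknown is due to Dabye, Kutoyants and Tanguep \cite{DKT}. Their proof,
the only one known to us, rests on three general theorems: on the asymptotic
normality and the moments of the maximum likelihood estimator (MLE)
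\cite[Theorem 2.4]{Kut98}, on the weak convergence of likelihood ratio fields
\cite[Theorem 1.10.1]{IH81}, and on the convergence of integral functionals
\cite[Theorem A.22]{IH81}. A related limit theorem for counting processes
(see \cite[Theorem 2.1]{CKL}) assumes a bounded time interval and three
derivatives, and so does not cover this model.

We prove the theorem of \cite{DKT} without these results and under fewer
conditions. The only limit theorems used are the law of large numbers and the
central limit theorem in a Hilbert space, both for i.i.d.\ summands. The main
observation is that the two parameters enter the intensity through one real
argument. A Cauchy-Schwarz inequality on the line therefore bounds the Taylor
remainder of the square root of the intensity on the whole parameter set
(Lemma \ref{L1}). This one bound gives the rate of the MLE, its linear
expansion and the linearization of the statistic. No separate proof of
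consistency is needed.

The other ideas are borrowed. Lemma \ref{L1} is a pointwise variant of
H\'ajek's computation \cite{H72} showing that finite Fisher information implies
differentiability in quadratic mean (see \cite{R10} for shift and scale).
Lemma \ref{L2} is the usual symmetrization and chaining argument, as in
\cite{JM75}. Lemma \ref{L3} combines Le Cam's square root expansion
\cite[Theorem 7.2]{V98}, the Hellinger bound for the likelihood as in
\cite{G93}, and the dyadic summation of \cite[Lemma 4.1]{KP90}. The Hilbert
space treatment of quadratic statistics is also classical
\cite[Section 1.8]{VW96}.

\section{Statement of the problem and auxiliary results}

Let $X_j=(X_j(t),\,t\in\R)$, $j=1,\ldots,n$, be independent Poisson processes.
A function $\lambda_0$ is given, and
$\Lambda_0(t)=\int_{-\infty}^t\lambda_0(s)\dd s$. The null hypothesis is that
the common mean function of the $X_j$ has the form
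$$
\beta\Lambda_0\Big(\frac{t-\alpha}{\beta}\Big),\qquad
\vartheta=(\alpha,\beta)\in\Theta=(a_1,a_2)\times(b_1,b_2),
$$
where $\Theta$ is bounded and $b_1>0$. For $\varepsilon\in(0,1)$, the class
$\mathscr K_\varepsilon$ consists of the tests $\bar\Psi_n$ such that
$\Ex_\vartheta\bar\Psi_n\to\varepsilon$ for every $\vartheta\in\Theta$.

Up to a term free of $\vartheta$, the log-likelihood is
$$
\ln L(\vartheta)=\sum_{j=1}^n\int\ln\lambda_0\Big(\frac{t-\alpha}{\beta}\Big)
\dd X_j(t)-n\beta\Lambda_0(\infty).
$$
Integrals without limits are over $\R$. The MLE
$\hat\vartheta_n=(\hat\alpha_n,\hat\beta_n)$ is any measurable solution of
$L(\hat\vartheta_n)=\sup_\Theta L$. We allow values in the closure
$\bar\Theta$, so that a solution always exists. With
$\hat\Lambda_n=n^{-1}\sum_jX_j$, the statistic of \cite{DKT} is
$$
\hat\Delta_n=\frac{n}{\hat\beta_n^2}\int\Big[\hat\Lambda_n(t)-\hat\beta_n
\Lambda_0\Big(\frac{t-\hat\alpha_n}{\hat\beta_n}\Big)\Big]^2
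\lambda_0\Big(\frac{t-\hat\alpha_n}{\hat\beta_n}\Big)\dd t .
$$

{\it Condition $\mathscr F$. The function $\lambda_0$ is strictly positive,
continuously differentiable and integrable, and}
\begin{equation}\label{F}
\int(1+s^2)\,\frac{\lambda_0'(s)^2}{\lambda_0(s)}\dd s<\infty .
\end{equation}

Define the score $\psi$ and the Fisher information matrix $\II_*$ by
$$
e(s)=(1,s)^\tau,\qquad \psi(s)=-\frac{\lambda_0'(s)}{\lambda_0(s)}\,e(s),\qquad
\II_*=\int\psi\psi^\tau\dd\Lambda_0 .
$$
This matrix is positive definite, since $\langle v,\psi\rangle\equiv0$ with
$v\ne0$ would make $\lambda_0$ constant.

Condition $\mathscr F$ is contained in the assumptions of \cite{DKT}.
Positivity and smoothness follow from their condition $\mathscr R_1$, and
integrability is part of their null hypothesis. The integral \eqref{F} is the
trace of $\II_*$, whose finiteness is presupposed in the definition of their
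limit variable. We do not use the second derivative of $\lambda_0$ or their
conditions $\mathscr R_2$ and $\mathscr R_3$.

\medskip
{\it Change of variables.} Fix the true value
$\vartheta_0=(\alpha_0,\beta_0)\in\Theta$, write $\Pb$, $\Ex$ for
$\Pb_{\vartheta_0}$, $\Ex_{\vartheta_0}$, and put $m=n\beta_0$,
$$
N_j(s)=X_j(\alpha_0+\beta_0s),\qquad N=\sum_{j=1}^nN_j,\qquad
W_n=\frac{N-m\Lambda_0}{\sqrt m}.
$$
Then $N$ is a Poisson process of intensity $m\lambda_0$. Take
$v=(v_1,v_2)=(\vartheta-\vartheta_0)/\beta$ as the new parameter. We have
$1-v_2=\beta_0/\beta$ and, for $t=\alpha_0+\beta_0s$,
$$
\frac{t-\alpha}{\beta}=s_v,\qquad\text{where}\quad s_v=s-\langle v,e(s)\rangle .
$$
The set $\bar\Theta$ becomes a compact neighbourhood $V$ of $0$. Fix a compact
rectangle $K$ with $V\subset K\subset\{v_2<1\}$, and let
$K_\delta=\{v\in K:|v|\le\delta\}$.

Set $g=\sqrt{\lambda_0}$ and $g_v(s)=g(s_v)$. The image $\hat v$ of the MLE
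maximizes over $V$ the function
\begin{equation}\label{ll}
\ell_n(v)=\ln\frac{L(\vartheta)}{L(\vartheta_0)}
=2\int\ln\frac{g_v}{g}\dd N-m\int(g_v^2-g^2)\dd s ,
\end{equation}
and the statistic becomes
\begin{equation}\label{stat}
\hat\Delta_n=(1-\hat v_2)^2\int U_n^2\,g_{\hat v}^2\dd s,\qquad
U_n(s)=W_n(s)-\sqrt m\int_{-\infty}^s(g_{\hat v}^2-g^2)\dd x .
\end{equation}
Both expressions will be controlled through the Taylor remainder
$$
r_v(s)=g(s_v)-g(s)-(s_v-s)g'(s),\qquad\text{that is,}\quad
g_v-g=\tfrac12\langle v,\psi\rangle g+r_v .
$$
Below, $\|\cdot\|$ is the norm of $L_2(\R,{\rm d}s)$ and $C$ denotes absolute
constants.

\begin{lemma}\label{L1}
There are functions $H_\delta\ge0$, $\delta>0$, such that
\begin{equation}\label{hold}
|r_v(s)-r_{v'}(s)|\le\sqrt{\delta\,|v-v'|}\;H_\delta(s),\qquad
v,v'\in K_\delta,\quad s\in\R,
\end{equation}
and $\omega(\delta)=\|H_\delta\|$ is bounded and tends to $0$ as $\delta\to0$.
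\end{lemma}
{\bf Proof.} Let $w(s)=|e(s)|$, and let $J(s)$ be the interval
$\{s_v:v\in K_\delta\}$. Since
$$
r_v(s)-r_{v'}(s)=\int_{s_{v'}}^{s_v}[g'(x)-g'(s)]\dd x,\qquad
|s_v-s_{v'}|\le|v-v'|\,w(s),
$$
the Cauchy-Schwarz inequality gives \eqref{hold} with
$$
H_\delta(s)^2=\frac{w(s)}{\delta}\int_{J(s)}[g'(x)-g'(s)]^2\dd x .
$$
The affine maps $s\mapsto s_v$, $v\in K$, and their inverses have bounded
coefficients. Hence there is $\kappa\ge1$, depending only on $K$, such that
$$
|x-s|\le\delta w(s),\qquad \kappa^{-1}\le w(x)/w(s)\le\kappa
\qquad\text{for } x\in J(s).
$$
Thus $J(s)$ has length at most $2\delta w(s)$, and the set $\{s:x\in J(s)\}$
has measure at most $2\kappa\delta w(x)$. Bounding the integrand by
$2g'(x)^2+2g'(s)^2$ and using Fubini's theorem, we get, for all $B\ge0$ and
$\delta>0$,
$$
\int_{\{w\ge B\}}H_\delta^2\dd s\le8\kappa^2\int_{\{w\ge B/\kappa\}}(wg')^2\dd x .
$$
By \eqref{F}, $wg'\in L_2$. The choice $B=0$ shows that $\omega$ is bounded.
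For large $B$ the right side is arbitrarily small, while on $\{w<B\}$ we have
$H_\delta\to0$ uniformly as $\delta\to0$, because $g'$ is uniformly continuous
on bounded sets. So $\omega(\delta)\to0$. \qed

Taking $v'=0$ gives $|r_v|\le\delta H_\delta$ for $v\in K_\delta$, and so
$\|r_v\|=o(|v|)$. Therefore, as $v\to0$,
\begin{gather}
\|g_v-g\|^2=\tfrac14\langle v,\II_*v\rangle+o(|v|^2),\label{d2}\\
\int\big|g_v^2-g^2-\langle v,\psi\rangle\lambda_0\big|\dd s
\le2\|g\|\,\|r_v\|+\|g_v-g\|^2=o(|v|).\label{d1}
\end{gather}
The function $\|g_v-g\|$ is continuous on $K$ by \eqref{hold}. It vanishes
only at $0$: if $g_v=g$, then equality of the norms gives $v_2=0$, and
$v_1=0$ because $g$ cannot be periodic. By \eqref{d2} and compactness, there
is $c_0>0$ with
\begin{equation}\label{id}
\|g_v-g\|^2\ge c_0|v|^2,\qquad v\in K .
\end{equation}

The next lemma passes from \eqref{hold} to stochastic integrals.

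\begin{lemma}\label{L2}
Let $Z\ni0$ be a subset of the closed unit disc of $\R^2$. Let $f_z$,
$z\in Z$, be measurable functions with $f_0=0$ and
$|f_z-f_{z'}|\le|z-z'|^{1/2}F$, where $F\in L_2(\Lambda_0)$. Then
$$
\Ex\sup_{z\in Z}\Big|\int f_z\dd W_n\Big|\le C\Big(\int F^2\dd\Lambda_0\Big)^{1/2}.
$$
\end{lemma}
{\bf Proof.} Let $N'$ be an independent copy of $N$, and put
$T_z=\int f_z\dd(N-N')$. By Jensen's inequality the left side is at most
$m^{-1/2}\Ex\sup_z|T_z|$. Given the points $t_i$ of $N+N'$, we have
$T_z=\sum_i\sigma_if_z(t_i)$ with independent symmetric signs $\sigma_i$. The
moments of a sign do not exceed those of a standard normal variable, so
$$
\Ex_\sigma|T_z-T_{z'}|^6\le15\,D^6|z-z'|^3,\qquad D^2=\sum_iF(t_i)^2 .
$$
Choose $2^{-k}$-nets $Z_k\subset Z$ with at most $9\cdot4^k$ points and
$Z_0=\{0\}$. Link each $z\in Z_k$ to a nearest point $z^-\in Z_{k-1}$. As $T$
is continuous and $T_0=0$,
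$$
\Ex_\sigma\sup_z|T_z|\le\sum_{k\ge1}\Ex_\sigma\max_{z\in Z_k}|T_z-T_{z^-}|
\le\sum_{k\ge1}\big(9\cdot4^k\cdot15\,D^6\,8^{1-k}\big)^{1/6}=CD .
$$
It remains to note that $\Ex D^2=2m\int F^2\dd\Lambda_0$. \qed

We can now expand the MLE. Put
$$
S_n=\int\psi\dd W_n,\qquad \zeta_n=\II_*^{-1}S_n .
$$
These vectors are bounded in probability, since
$\Ex|S_n|^2={\rm tr}\,\II_*$.

\begin{lemma}\label{L3}
We have $\sqrt m\,\hat v=\zeta_n+o_P(1)$.
\end{lemma}
{\bf Proof.} Write $u=\sqrt m\,v$, $\hat u=\sqrt m\,\hat v$ and
$h_v=g_v/g-1=\frac12\langle v,\psi\rangle+r_v/g$. Since
$g_v^2-g^2=(2h_v+h_v^2)\lambda_0$, formula \eqref{ll} reads
\begin{equation}\label{dec}
\ell_n(v)=\langle u,S_n\rangle+R_n(v)-m\|g_v-g\|^2-Q_n(v),
\end{equation}
where
$$
R_n(v)=2\sqrt m\int\frac{r_v}{g}\dd W_n,\qquad
Q_n(v)=2\int\big[h_v-\ln(1+h_v)\big]\dd N\ge0 .
$$
Lemma \ref{L2} with $Z=\delta^{-1}K_\delta$, $f_z=r_{\delta z}/g$ and
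$F=\delta H_\delta/g$ gives
$\Ex\sup_{K_\delta}|R_n|\le C\sqrt m\,\delta\,\omega(\delta)$. If $k\ge0$ is
the least integer with $|u|\le2^k$, then $1+|u|^2\ge4^{k-1}$. Taking
$\delta=2^k/\sqrt m$ and summing over $k$, we obtain by dominated convergence
\begin{equation}\label{eta}
\Ex\eta_n\le C\sum_{k\ge0}2^{-k}\omega\Big(\frac{2^k}{\sqrt m}\Big)\to0,
\qquad\text{where}\quad\eta_n=\sup_{v\in K}\frac{|R_n(v)|}{1+|u|^2}.
\end{equation}
By \eqref{id} and \eqref{dec},
$$
0=\ell_n(0)\le\ell_n(\hat v)\le|\hat u|\,|S_n|+\eta_n(1+|\hat u|^2)-c_0|\hat u|^2 .
$$
On the event $\{\eta_n\le c_0/2\}$ this implies $|\hat u|\le1+2|S_n|/c_0$.
Hence $\hat u=O_P(1)$.

Now fix $A>0$ and let $\delta=A/\sqrt m$. The points $t_i$ of $N$ satisfy, for
every $\gamma>0$,
\begin{gather*}
\Ex\sup_{v\in K_\delta}\sum_i\frac{r_v(t_i)^2}{g(t_i)^2}\le A^2\omega(\delta)^2\to0,\\
\Pb\Big(\max_i|\psi(t_i)|>\gamma\sqrt m\Big)
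\le\gamma^{-2}\int_{\{|\psi|>\gamma\sqrt m\}}|\psi|^2\dd\Lambda_0\to0 ,
\end{gather*}
and $m^{-1}\sum_i\psi(t_i)\psi(t_i)^\tau\to\II_*$ by the law of large numbers.
Hence, uniformly in $v\in K_\delta$,
$$
\max_i|h_v(t_i)|=o_P(1),\qquad
\sum_ih_v(t_i)^2=\tfrac14\langle u,\II_*u\rangle+o_P(1).
$$
Since $2[h-\ln(1+h)]\sim h^2$ as $h\to0$, also
$Q_n(v)=\frac14\langle u,\II_*u\rangle+o_P(1)$. Inserting this, \eqref{d2} and
\eqref{eta} in \eqref{dec}, we find, uniformly in $|u|\le A$,
$$
\ell_n(v)=\tfrac12\langle\zeta_n,\II_*\zeta_n\rangle
-\tfrac12\langle u-\zeta_n,\II_*(u-\zeta_n)\rangle+o_P(1).
$$
As $A$ is arbitrary, we may substitute $u=\hat u$ and $u=\zeta_n$, which are
both $O_P(1)$. With probability tending to one $\zeta_n/\sqrt m\in V$, and
then $\ell_n(\hat v)\ge\ell_n(\zeta_n/\sqrt m)$. This gives
$\langle\hat u-\zeta_n,\II_*(\hat u-\zeta_n)\rangle=o_P(1)$. \qed

\section{Main result}

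Let $W$ be a standard Wiener process. The limit variable of \cite{DKT} is
$$
\Delta_0=\int Y^2\dd\Lambda_0,\qquad
Y(s)=W(\Lambda_0(s))-\langle\zeta,\dot\Lambda_0(s)\rangle,
$$
where
$$
\zeta=\II_*^{-1}\int\psi(x)\dd W(\Lambda_0(x)),\qquad
\dot\Lambda_0(s)=\big(-\lambda_0(s),\ \Lambda_0(s)-s\lambda_0(s)\big)^\tau .
$$
Its law is determined by $\lambda_0$ alone.

\begin{theorem}
Assume condition $\mathscr F$. Then $\hat\Delta_n\Rightarrow\Delta_0$ for every
$\vartheta_0\in\Theta$, and the distribution function of $\Delta_0$ is
continuous. Consequently, for every $\varepsilon\in(0,1)$ the equation
$\Pb(\Delta_0>c_\varepsilon)=\varepsilon$ has a solution, and for any solution
$$
\hat\Psi_n=\mathbf 1_{\{\hat\Delta_n>c_\varepsilon\}}\in\mathscr K_\varepsilon .
$$
\end{theorem}
{\bf Proof.} Put $Y_n=W_n-\langle\zeta_n,\dot\Lambda_0\rangle$. It suffices to
establish three facts.
\begin{description}
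\item[A.] $\hat\Delta_n=\int Y_n^2\dd\Lambda_0+o_P(1)$.
\item[B.] $Y_n\Rightarrow Y$ in $L_2(\Lambda_0)$.
\item[C.] The law of $\Delta_0$ has no atoms.
\end{description}

We begin with {\bf A}. The derivative of $\dot\Lambda_0$ is the integrable
function $\psi\lambda_0$. So $\lambda_0(s)$ and $s\lambda_0(s)$ have limits at
$-\infty$, and these are zero because $\lambda_0$ is integrable. Thus
\begin{equation}\label{dot}
\dot\Lambda_0(s)=\int_{-\infty}^s\psi\dd\Lambda_0 ,
\end{equation}
and $\dot\Lambda_0$ is bounded. By \eqref{d1}, \eqref{dot} and Lemma \ref{L3},
$$
\sup_s|U_n(s)-Y_n(s)|=o_P(1),\qquad
\int|g_{\hat v}^2-\lambda_0|\dd s=o_P(1),\qquad \hat v_2=o_P(1).
$$
Moreover $\sup_s|Y_n(s)|=O_P(1)$, since
$\Ex\sup_sW_n(s)^2\le4\Lambda_0(\infty)$ by Doob's inequality. Substitution in
\eqref{stat} gives {\bf A}.

For {\bf B}, consider the kernel
$$
\varphi(s,x)=\mathbf 1_{\{x\le s\}}-\langle\II_*^{-1}\psi(x),\dot\Lambda_0(s)\rangle,
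$$
which belongs to $L_2(\Lambda_0\otimes\Lambda_0)$. We have
$Y(s)=\int\varphi(s,x)\dd W(\Lambda_0(x))$ and
$$
Y_n=\frac1{\sqrt n}\sum_{j=1}^n\xi_j,\qquad
\xi_j(s)=\frac1{\sqrt{\beta_0}}\int\varphi(s,x)\,
\big[{\rm d}N_j(x)-\beta_0\dd\Lambda_0(x)\big].
$$
The $\xi_j$ are i.i.d.\ centered elements of $L_2(\Lambda_0)$ with square
integrable norm. They have the same covariance
$\int\varphi(s,x)\varphi(t,x)\dd\Lambda_0(x)$ as the centered Gaussian element
$Y$. The central limit theorem in a separable Hilbert space states that, for
i.i.d.\ centered elements with square integrable norm, $n^{-1/2}\sum_j\xi_j$
converges in law to the centered Gaussian element with the same covariance
\cite[Section 1.8]{VW96}. This is {\bf B}.

For {\bf C}, expand $Y$ in the eigenvectors of its covariance operator. Then
$\Delta_0$ has the law of $\sum_i\mu_iG_i^2$, where $\mu_i\ge0$ and the $G_i$
are independent standard normal variables. The function $\varphi(s,\cdot)$ has
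a jump at $s$, because $\psi$ is continuous. Hence
$$
\sum_i\mu_i=\Ex\Delta_0=\iint\varphi(s,x)^2\dd\Lambda_0(x)\dd\Lambda_0(s)>0 .
$$
So some term $\mu_iG_i^2$ has a density. It is independent of the other terms,
and {\bf C} follows.

By {\bf A}, {\bf B} and the continuity of the norm,
$\hat\Delta_n\Rightarrow\Delta_0$. By {\bf C}, the threshold $c_\varepsilon$
exists and
$\Ex_{\vartheta_0}\hat\Psi_n\to\Pb(\Delta_0>c_\varepsilon)=\varepsilon$. \qed

Other estimators can be treated in the same way, since the MLE enters this
proof only through Lemma \ref{L3}. Suppose that an estimator with values in
$\bar\Theta$ satisfies $\sqrt m\,\hat v=\int\chi\dd W_n+o_P(1)$, where the
continuous vector function $\chi\in L_2(\Lambda_0)$ does not depend on
$\vartheta_0$. Then steps {\bf A}--{\bf C} hold with $\chi$ in place of
$\II_*^{-1}\psi$, and the corresponding test is again APF.

\end{document}
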